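# Best-response cycles trap fictitious play in heavy-tailed random bimatrix games

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-response dynamics in a large random game typically ends in a long cycle. We ask whether this cycle also governs players who remember the whole history of play. We consider $n\times n$ independent, symmetric and antisymmetric games whose payoff density has a power-law tail of index $\alpha$, and we fix an off-diagonal pure starting profile.

For $\alpha<2$, with high probability, fictitious play follows a best-response path into its cycle and goes around that cycle forever. Its empirical frequencies approach a closed polygon with order $\sqrt n$ sides that contains no Nash equilibrium. The Hedge algorithm with sampled actions and learning rate at least $t^{-1/2}$ is also trapped on a best-response cycle. For $\alpha\ge2$, both rules stay far from equilibrium until round $\exp(n^{1/\alpha-o(1)})$.

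The threshold $2$ is sharp for following the path. With independent payoffs from any continuous distribution of finite variance, fictitious play stops following it after $o(\sqrt n)$ steps, before it closes.

## 1. Introduction

Two players who alternately best respond in a large random game usually do not reach an equilibrium. Karelas, Lugosi and Zhang [10] describe the cycles that arise instead, in five classes of $n\times n$ games. In every class except common-interest games, the longest cycle has length of order $\sqrt n$.

Much of the interest in these cycles comes from the hope that they also describe less myopic players. Pangallo, Heinrich and Farmer [13] support this view with simulations. Cycle counts alone cannot justify it, however. Zero-sum games have asymptotically the same counts of nontrivial cycles as independent games [10], yet fictitious play converges in every zero-sum game [15].

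We prove that, for sufficiently heavy payoff tails, the best-response cycle is exactly where fictitious play ends up. The threshold has a simple explanation. With tail index $\alpha>1$, the two best responses to a strategy differ in payoff by about $n^{1/\alpha}$, while older history perturbs their comparison by about $1$. Memory therefore overrules a best response about once in $n^{1/\alpha}$ steps. The path closes after about $\sqrt n$ steps, and the two scales meet at $\alpha=2$.

### 1.1 Random payoffs and fictitious play

The players have strategies $r_1,\dots,r_n$ and $c_1,\dots,c_n$, and payoff matrices $A=(a_{i,j})$ and $B=(b_{i,j})$. The entries of $A$ are independent copies of a continuous random variable $\xi$. As in [10], the game is *independent* if $B$ is an independent copy of $A$, *symmetric* if $B=A^{\mathsf T}$, and *antisymmetric* if $B=-A^{\mathsf T}$.

**Definition 1.1.** The payoffs have *tail index* $\alpha>0$ if $\xi$ has a density $f$ and, for some constants $c,C>0$,
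$$f(x)\le C(1+|x|)^{-\alpha-1}\quad(x\in\mathbb R),\qquad \mathbb P(\xi>x)\ge cx^{-\alpha}\quad(x\ge1).$$
In antisymmetric games we require the same of $-\xi$.

Examples are the Cauchy, Student and symmetric non-Gaussian stable laws, and also the Pareto laws in the first two classes.

Put $g(r_i,c_j)=a_{i,j}$ and $g(c_j,r_i)=b_{i,j}$, so that $g(w,v)$ is the payoff of $w$ against $v$. Let $M(v)$ be the largest entry of the vector $g(\cdot,v)$. Let $\mathrm{BR}(v)$ and $\mathrm{WR}(v)$ be the positions of its largest and smallest entries. The *index* of $r_i$ and of $c_i$ is $i$.

In each round both players choose a pure strategy. Let $W_t(v)$ count the uses of $v$ in the first $t$ rounds. The *empirical frequencies* are $W_t/t$, and the *score* of $w$ is
$$S_t(w)=\sum_v g(w,v)W_t(v),$$
where $v$ runs over the opponent's strategies. Set $h=\lceil\log^2n\rceil$.

**Definition 1.2.** In *fictitious play* [3], each player chooses in round $t+1\ge2$ a strategy of maximal score $S_t$. In an *approximate fictitious play*, each player may choose any strategy whose score is within $ht$ of the maximum.

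The *regret* $R_t$ is the larger, over the two players, of
$$\frac1{t^2}\sum_w W_t(w)\Big(\max_{w'}S_t(w')-S_t(w)\Big).$$
It is a continuous function of the empirical frequencies and vanishes exactly at Nash equilibria.

We fix the first-round profile $(r_i,c_j)$, with $i\ne j$. Its two strategies generate two best-response paths $(v_k)_{k\ge0}$ and $(v'_k)_{k\ge0}$, where $v_{k+1}=\mathrm{BR}(v_k)$ and $v'_{k+1}=\mathrm{BR}(v'_k)$. Set $k_0=\lceil\log\log n\rceil$.

**Definition 1.3.** The play *tracks for $N$ steps*, where $k_0<N\le\infty$, if, possibly after exchanging the two paths, there are increasing times $t_k$, $k_0\le k\le N$, such that:

1. the first $t_{k_0}$ rounds use only the strategies $v_j,v'_j$ with $j\le k_0$;
2. round $t_k+1$ has profile $\{v_k,v_{k+1}\}$;
3. for $k<N$, rounds $t_k+1,\dots,t_{k+1}$ use only $v_{k-1},v_k,v_{k+1}$.

We call these rounds *phase $k$*, and write $\tau_k=t_{k+1}-t_k$ and $t_\infty=\infty$.

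In exact fictitious play, phase $k$ uses only $v_k$ and $v_{k+1}$, because the lead of $v_{k+1}$ grows whenever $v_k$ is played. Tracking then means visiting the profiles of the best-response dynamics in the same order.

### 1.2 Overview of results and related work

The table summarizes the results, which hold with high probability.

| Payoffs | Games and rules | Steps tracked | Behavior | Reference |
|---|---|---|---|---|
| Tail index $\alpha<2$ | Three classes; every approximate fictitious play | $\infty$ | Trapped forever on a cycle of length $\Theta_{\mathbb P}(\sqrt n)$ | Theorem 3.4 |
| Tail index $\alpha\ge2$ | Three classes; every approximate fictitious play | At least $n^{1/\alpha-o(1)}$ | Large regret from round $n^{o(1)}$ to round $\exp(n^{1/\alpha-o(1)})$ | Theorem 3.4 |
| Finite variance | Independent games; exact fictitious play | $o(\sqrt n)$ | Stops tracking before the path closes | Theorem 4.1 |

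For independent games with $\alpha>2$ the bounds match, and fictitious play tracks for $n^{1/\alpha+o(1)}$ steps. Fictitious play converges in zero-sum and common-interest games [15, 12]. Thus, for $\alpha<2$, its convergence from a typical pure start is decided in all five classes of [10].

**Best-response cycles.** Heinrich et al. [9] find the law of the cycle reached from a fixed start in independent games. The closest work to our question is the numerical study [13], with Gaussian payoffs. It also considers a "Boolean reduction" that discards all payoffs except best responses. Our Lemma 2.2 justifies a weighted version of that reduction.

**Non-convergence of learning.** Cycling with exponentially growing phases goes back to Shapley's $3\times3$ example [16], and the limit sets are known as Shapley polygons [6]. Related constructions treat larger games [7] and multiplicative weights [4]. In continuous time, Krishna and Sjöström [11] show that cyclic convergence to an equilibrium with more than two strategies per player is exceptional, and Biggar and Papadimitriou [1] characterize stable periodic play. These results do not determine what happens from a typical start in a random game. Definition 1.2 is close to the mean-based rules of [2].

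**Heavy-tailed games.** Hart, Rinott and Weiss [8] show that the payoff tail controls the number of two-point evolutionarily stable strategies. Roberts [14] studies equilibria of Cauchy games.

### 1.3 Probabilistic tools and asymptotic notation

Throughout, $n$ is large. Positive constants $c,C$ do not depend on $n$, and $\tilde O$ hides powers of $\log n$. We write $X_n=\Theta_{\mathbb P}(\sqrt n)$ if $X_n/\sqrt n$ and its reciprocal are tight.

Until Section 4 the payoffs have tail index $\alpha$, and
$$\sigma=n^{1/\alpha},\qquad \mu=\sigma(\log n)^{-2/\alpha},\qquad m=\frac{\mu}{20h}.$$
For $M=M(v)$ and $0<\beta<\alpha$, Definition 1.1 gives
$$\mathbb E M_+^\beta\le C_\beta\sigma^\beta,\qquad \mathbb P(M\le\sigma)\ge c,\qquad \mathbb P(M>2\sigma)\ge c.\tag{1.1}$$
The density of $\log M$ on $\{M\ge\mu\}$ is at most $Cn\mu^{-\alpha}=\tilde O(1)$.

Let $\mathcal E$ be the event that every vector $g(\cdot,v)$ has all entries in $[-\sigma^3,\sigma^3]$, maximum at least $\mu$, and minimum below the lower quartile of its entry law. A union bound gives $\mathbb P(\mathcal E)\to1$.

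Let $\mathcal D$ record $\mathrm{BR}(v)$ and $\mathrm{WR}(v)$ for all $v$. In all three classes, vectors $g(\cdot,v)$ with distinct indices are independent, also given $\mathcal D$. Conditioning on $\mathcal D$ does not change the laws of their maxima.

If we also condition on the extreme values of all vectors, then the remaining entries of vectors with distinct indices are independent. Each is conditioned only to lie between the extremes of its vector. The extreme values determine $\mathcal E$, and on $\mathcal E$ these conditional densities are at most
$$C(1+|x|)^{-\alpha-1}.\tag{1.2}$$

## 2. Fictitious play along a best-response path

This section is deterministic. We fix a game in $\mathcal E$ and an approximate fictitious play. The *load* of a strategy is
$$z_t(v)=M(v)W_t(v),$$
its contribution to the score of its best response.

### 2.1 Good windows

**Definition 2.1.** A list $\Gamma$ of at most $10h$ strategies is *clean* if their indices are distinct and the $2|\Gamma|$ strategies $\mathrm{BR}(v),\mathrm{WR}(v)$, $v\in\Gamma$, are distinct. Put
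$$\eta(\Gamma)=h+1+\sum|g(w,v)|,\qquad \delta(\Gamma)=2\eta(\Gamma)/m,$$
where the sum is over opposing strategies $v\in\Gamma$ and $w\in\mathrm{BR}(\Gamma)$ with $w\ne\mathrm{BR}(v)$. A clean list is *good* if

- **(G1)** $\delta(\Gamma)M(v)\le m/h^3$ for every $v\in\Gamma$;
- **(G2)** $\sum_v g(w,v)_+/M(v)\le1-\delta(\Gamma)$ for every $w\notin\mathrm{BR}(\Gamma)$, where $v$ runs over the strategies in $\Gamma$ opposing $w$.

Since $M(v)\ge m$, a good list has $\delta(\Gamma)\le h^{-3}$.

**Lemma 2.2.** *Let $\Gamma$ be good and $\delta=\delta(\Gamma)$. Suppose that each player has played outside $\Gamma$ in at most $t/\sigma^3$ of the first $t$ rounds. Fix a player, and let $Z$ be the largest load of the opponent at time $t$. Then:*

1. *$Z\ge mt$, and $Z$ is attained in $\Gamma$;*
2. *$|S_t(\mathrm{BR}(v))-z_t(v)|\le\delta Z/2$ for every opposing $v\in\Gamma$;*
3. *the player's choice in round $t+1$ is $\mathrm{BR}(v)$ for a unique $v\in\Gamma$, and this $v$ satisfies $z_t(v)\ge(1-\delta)Z$.*

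*Proof.* The opponent has used some strategy of $\Gamma$ at least $t/(20h)$ times, while loads outside $\Gamma$ are at most $t$. This gives the first claim.

Plays outside $\Gamma$ change any score by at most $t$. Hence, with $\eta=\eta(\Gamma)$,
$$|S_t(\mathrm{BR}(v))-z_t(v)|\le(\eta-h)t.$$
As $\eta t\le\delta Z/2$, the second claim follows.

The chosen strategy $w$ therefore has $S_t(w)\ge Z-\eta t\ge(1-\delta/2)Z$. If $w\notin\mathrm{BR}(\Gamma)$, then (G2) gives $S_t(w)\le(1-\delta)Z+t<(1-\delta/2)Z$, a contradiction. The third claim now follows from the second and from cleanliness. ∎

The *windows* of the path $(v_k)$ are
$$\Gamma_k=\begin{cases}(v_j,v'_j:0\le j\le3h),&k\le2h,\\ (v_{k-h},\dots,v_{k+2}),&k>2h.\end{cases}$$
Write $\delta_k=\delta(\Gamma_k)$, $M_k=M(v_k)$ and $\kappa_k=M_k/m\ge1$.

The play *locks on* $(v_k)$ at step $s\ge1$ and time $t_s$ if two conditions hold. First, the first $t_s$ rounds use only $v_j,v'_j$ with $j\le s$. Second, for each $v\in\{v_{s-1},v_s\}$, all other strategies of its owner have load less than $(1-\delta_0)z_{t_s}(v)$ at time $t_s$.

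### 2.2 Phase lengths and regret

**Proposition 2.3.** *Suppose that the play locks on $(v_k)$ at a step $s\le h$, and that $\Gamma_k$ is good for all $k\le N+2$. Then there are increasing times $t_k$, $s\le k\le N$, satisfying conditions 2 and 3 of Definition 1.3. Moreover,*
$$t_{k+1}\le6\kappa_{k-1}t_k\qquad(s\le k<N),\tag{2.1}$$
$$t_k\ge\sigma^{-4}\,3^{(k-j-1)/3}\,t_j\qquad(s<j<k\le N),\tag{2.2}$$
$$R_t\ge\frac{m}{72\,\kappa_{k-2}\kappa_{k-1}\kappa_k}\qquad(s+2\le k<N,\ t_k\le t\le t_{k+1}).\tag{2.3}$$

*Proof.* In phase $k$, call the owner of $v_k$ player $P$ and the other player $Q$. Let $Y_k$ be the largest load at time $t_k$ among the strategies of $P$ other than $v_k$. We repeatedly use that $\delta_k\le1/(100\kappa_j)$ whenever $v_j\in\Gamma_k$, by (G1).

We construct the phases inductively. We maintain that round $t_k+1$ has profile $\{v_k,v_{k+1}\}$ and that, at time $t_k$:

- **(I1)** $z_{t_k}(v_k)\ge\big(1-\frac1{100\kappa_{k+1}}\big)Y_k$;
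- **(I2)** every strategy of $Q$ other than $v_{k-1}$ has load less than $(1-\max\{\delta_k,\delta_{k+1}\})z_{t_k}(v_{k-1})$;
- **(I3)** every strategy of $P$ other than $v_k,v_{k-2}$ has load less than $1-\delta_k$ times the largest load of $P$.

For $k=s$ this follows from locking on and Lemma 2.2. For each completed phase we also prove
$$z_{t_{k+1}}(v_{k-1})\ge mt_{k+1}/3,\tag{2.4}$$
$$z_{t_{k+1}}(v_k)\ge0.98\Big(Y_k+\frac{M_k}{M_{k+1}}Y_{k+1}\Big),\tag{2.5}$$
$$z_{t_{k+1}}(v_k)\ge\Big(1+\frac1{2\kappa_{k+1}}\Big)Y_k.\tag{2.6}$$
Suppose that the construction has reached $t_k$.

**Step 1: growth.** For $s\le i\le k-2$ we have $Y_{i+2}\ge z_{t_{i+1}}(v_i)$. By (2.5) and the arithmetic–geometric mean inequality,
$$Y_{i+2}^2\ge3\,\frac{M_i}{M_{i+1}}\,Y_iY_{i+1}.$$
Thus $\Phi_i=M_iY_iY_{i+1}^2$ satisfies $\Phi_{i+1}\ge3\Phi_i$, however the maxima fluctuate. By (2.4), $t_i\le Y_i\le\sigma^3t_i$ for $s<i\le k$. Hence
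$$\sigma^{12}t_k^3\ge\Phi_{k-1}\ge3^{k-j-1}\Phi_j\ge3^{k-j-1}t_j^3,$$
which is (2.2).

**Step 2: old plays are negligible.** Let $k>2h$. All plays so far outside $\Gamma_k$, and all plays so far of $v_{k+1}$, occurred by time $t_{k-h+1}$. By (2.2), this time is at most $t_k/\sigma^3$. For $k\le2h$ there are no such plays. In both cases Lemma 2.2 applies with $\Gamma_k$ for as long as the play stays in $\Gamma_k$, and
$$z_{t_k}(v_{k+1})\le t_k.\tag{2.7}$$

**Step 3: the phase.** Let $t_{k+1}$ be the first time $t>t_k$ such that $P$ does not play $v_k$ in round $t+1$. Apply Lemma 2.2 round by round, up to and including that round. By (I3), $Q$ can choose only $v_{k-1}$ or $v_{k+1}$. By (I2), $P$ can choose only $v_k$ or $v_{k+2}$.

The time $t_{k+1}$ is finite. Otherwise the load of $v_k$ would diverge, so $Q$ would eventually play only $v_{k+1}$. The load of $v_{k+1}$ would then diverge while that of $v_{k-1}$ stayed bounded, which would exclude $v_k$.

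Since $P$ plays $v_k$ in round $t_{k+1}$, the load of $v_{k-1}$ at time $t_{k+1}-1$ is at least $0.99m(t_{k+1}-1)$. This gives (2.4).

**Step 4: the next phase.** Let $Z\ge\max\{Y_{k+1},mt_{k+1}\}$ be the largest load of $Q$ at time $t_{k+1}$. Since $P$ next plays $v_{k+2}$, we have $z_{t_{k+1}}(v_{k+1})\ge(1-\delta_k)Z$. This gives (I1) for $k+1$. Together with (2.7), it also gives
$$M_{k+1}\tau_k\ge0.98Z.$$
Now $z_{t_{k+1}}(v_k)=z_{t_k}(v_k)+M_k\tau_k$, so (2.5) follows from (I1). Moreover $\tau_k/t_k\ge0.98/\kappa_{k+1}$, and hence
$$z_{t_{k+1}}(v_k)\ge\Big(1+\frac{\tau_k}{t_k}\Big)z_{t_k}(v_k)\ge\Big(1+\frac{0.98}{\kappa_{k+1}}\Big)\Big(1-\frac1{100\kappa_{k+1}}\Big)Y_k.$$
This proves (2.6).

The other loads of $P$ did not change during the phase. So (2.6) gives (I2) for $k+1$ and forces $Q$ to play $v_{k+1}$ in round $t_{k+1}+1$. Finally, (I2) for $k$ gives (I3) for $k+1$. The induction is complete.

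**Step 5: the remaining bounds.** If phase $k$ lasts until time $2t_k$, then by that time the load of $v_k$ has doubled. By (I1), $Q$ can then no longer play $v_{k-1}$. Hence $W_{t_{k+1}}(v_{k-1})\le2t_k$, and (2.4) gives (2.1).

Let $k\ge s+2$ and $t_k\le t\le t_{k+1}$. By (2.4) for phase $k-1$ and by (2.1),
$$W_t(v_{k-2})\ge\frac{t_k}{3\kappa_{k-2}}\ge\frac{t}{18\kappa_{k-2}\kappa_{k-1}}.$$
Let $Z$ be the largest load of $Q$ at time $t$. By (2.6) for phase $k-1$,
$$z_t(v_{k-3})\le Y_{k-1}\le\Big(1-\frac1{3\kappa_k}\Big)Z.$$
By Lemma 2.2, the score of $v_{k-2}$ is below the maximum by at least $(1/(3\kappa_k)-\delta_k)Z\ge mt/(4\kappa_k)$. The contribution of $v_{k-2}$ to the regret gives (2.3). ∎

### 2.3 The limit polygon

**Proposition 2.4.** *Suppose that Proposition 2.3 applies with $N=\infty$ to exact fictitious play, and that $(v_k)$ ends in a cycle of length $p$. Then the limit set of the empirical frequencies is a closed polygon with one side for each of the $p$ arcs of the cycle.*

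*Proof.* Let $v_{k_1}$ lie on the cycle, with $k_1>s$. Here $O_*$ has constants that may depend on the game but not on $k$. Put
$$\rho_j=\tau_{j+p}/\tau_j,\qquad d_j=\rho_j-\rho_{j-1}.$$
By Step 4 and (2.1), the $\rho_j$ are bounded away from $0$ and $\infty$. We show that $d_j$ decays exponentially.

Fix a large $k$ and let $D(t)=S_t(v_k)-S_t(v_{k+2})$. For $j\ge k_1$, the increment of $D$ over phase $j+p$ is $\rho_j$ times its increment over phase $j$. Also $|D(t_{k+1})|$ and $|D(t_{k+p+1})|$ are at most $2\sigma^3$, because $D$ changes sign at these times. Summation by parts gives
$$\sum_{j=k_1+1}^k d_jD(t_j)=O_*(1).\tag{2.8}$$

In exact fictitious play, (I2) gives $Y_{k+1}=z_{t_k}(v_{k-1})\ge mt_k$. The score estimate in the proof of Lemma 2.2, together with (2.7), shows that
$$|D(t)-z_t(v_{k-1})|\le3\eta(\Gamma_k)t_k\le2h^{-3}Y_{k+1}\qquad(t\le t_k).$$
We bound the earlier terms of (2.8) as follows.

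- Since $v_{k-2}$ is played in round $t_{k-1}$, we have $z_{t_{k-1}}(v_{k-1})\le Y_{k-1}/(1-h^{-3})+\sigma^3$.
- For $j\le k-2$, (2.7) gives $z_{t_j}(v_{k-1})\le t_k$.
- For $j\le k-h$, (2.2) gives $|D(t_j)|\le2\sigma^3t_j\le e^{-(k-j)/4}t_k$.

Dividing (2.8) by $D(t_k)$ now yields
$$|d_k|\le\frac{Y_{k-1}}{Y_{k+1}}|d_{k-1}|+\frac C{h^3}\sum_{k_1<j<k}e^{-2(k-j)/h}|d_j|+O_*(e^{-k/4}).$$
Set $u_k=e^{k/h}|d_k|$ and $U_k=\max_{k_1<j<k}u_j$. Then
$$u_k\le e^{1/h}\frac{Y_{k-1}}{Y_{k+1}}u_{k-1}+\frac C{h^2}U_k+O_*(1).$$
The ratios $Y_{k-1}/Y_{k+1}$ are at most $1$ by (2.6). A product of $h$ consecutive ratios telescopes, and it is at most $1/(4e)$ by (2.2). Iterating $h$ times gives $u_k\le U_k/2+O_*(1)$. So $(u_k)$ is bounded.

Thus $\rho_k$ converges exponentially fast to a limit $\Lambda$, and $\tau_k\Lambda^{-k/p}$ has a positive limit along each residue class modulo $p$. By (2.2), $\Lambda>1$. It follows that $W_{t_k}/t_k$ converges along each residue class. During phase $k$ the empirical frequencies move, in vanishing steps, along the segment from $W_{t_k}/t_k$ to $W_{t_{k+1}}/t_{k+1}$. This proves the claim. ∎

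## 3. Random games with heavy-tailed payoffs

We now verify the hypotheses of Section 2. The game is independent, symmetric or antisymmetric, with tail index $\alpha$.

### 3.1 Paths and windows

**Lemma 3.1.** *With high probability, each of the two paths contains at most $\sqrt n\log n$ distinct strategies, and all windows of both paths are clean. Each path ends in a cycle of length $\Theta_{\mathbb P}(\sqrt n)$.*

*Proof.* Follow a path, exposing the two extreme positions of each new vector. They form a uniform ordered pair of distinct positions. The $j$-th exposure closes the path with probability at least $(j-1)/(2n)$. So the probability of more than $j$ exposures is at most $e^{-j(j-1)/(4n)}$, and their expected number is $O(\sqrt n)$. Each vector serves at most two strategies. This proves the upper bounds on both lengths.

Suppose that vectors with indices in a set $U$ were exposed beforehand, and that $U$ does not contain the starting index. Each new exposure reveals an index in $U$ with probability at most $2|U|/n$. So the path meets $U$ with probability $O(|U|/\sqrt n)$.

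Consider a family of best-response paths or cycles, each with at most $u$ indices, defined invariantly under relabeling. By symmetry, the members containing the starting index contribute a fraction at most $u/n$ of its expected size. Hence the expected number of members met by our path is $O(u/\sqrt n)$ times the expected size of the family.

The list of $h+3$ successive strategies starting from a given one is not clean with probability $O(h^2/n)$. So our path meets such a list with probability $O(h^3/\sqrt n)$. The initial window is not clean with probability $O(h^2/n)$.

Finally, the expected number of $2\ell$-cycles is at most $4/\ell$ in each of the three classes [10, Sections 2–4]. Summing over $\ell\le\varepsilon\sqrt n$, the path meets a cycle of length at most $2\varepsilon\sqrt n$ with probability $O(\varepsilon)$. ∎

**Lemma 3.2.** *Let $0<\beta<\alpha$ with $\beta\le1$, and let $\Gamma$ be a clean list determined by $\mathcal D$. Then*
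$$\mathbb E\big[\delta(\Gamma)^\beta\mathbf 1_{\mathcal E}\mid\mathcal D\big]=\tilde O(\sigma^{-\beta}),\qquad \mathbb P(\mathcal E,\ \Gamma\text{ is not good}\mid\mathcal D)=\tilde O(\sigma^{-\beta}).$$

*Proof.* Condition also on extreme values satisfying $\mathcal E$. By cleanliness, no entry in the sum defining $\eta(\Gamma)$ is extreme. By (1.2) and the subadditivity of $x^\beta$, the conditional mean of $\delta(\Gamma)^\beta$ is $\tilde O(\sigma^{-\beta})$, uniformly in the extreme values. This proves the first bound. Averaging over the maxima with (1.1) and using Markov's inequality, we see that (G1) fails with probability $\tilde O(\sigma^{-\beta})$.

Suppose that (G1) holds and (G2) fails at $w$. Then some $v\in\Gamma$ satisfies
$$\max\Big\{\frac1{20h},\,1-\zeta\Big\}\le\frac{g(w,v)}{M(v)}\le1,\qquad\text{where}\quad \zeta=\delta(\Gamma)+\sum_{v'\ne v}\frac{g(w,v')_+}{M(v')}$$
and $v'$ runs over the strategies in $\Gamma$ opposing $w$. The entry $g(w,v)$ is not a maximum because $w\notin\mathrm{BR}(\Gamma)$, and it is too large to be a minimum.

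For a fixed pair $(w,v)$ at a non-extreme position, $\zeta$ is conditionally independent of $g(w,v)$, and its conditional $\beta$-th moment is $\tilde O(\sigma^{-\beta})$. By (1.2), the displayed event has conditional probability at most
$$C\,\mathbb E\min\{1,\zeta\}\cdot M(v)\Big(\frac{M(v)}{20h}\Big)^{-\alpha-1}=\tilde O(\sigma^{-\beta}/n).$$
Here we used $\min\{1,\zeta\}\le\zeta^\beta$ and $M(v)\ge\mu$. Summing over $w$ and $v$ completes the proof. ∎

### 3.2 The first rounds

At first the players advance along both paths at once. One path is soon abandoned.

**Lemma 3.3.** *With high probability, every approximate fictitious play locks on one of the two paths at a step $s\le k_0-2$ and a time $t_s=\tilde O(1)$.*

*Proof.* Condition on $\mathcal D$ with $\Gamma_0$ clean. With high probability, $\mathcal E$ holds, $\Gamma_0$ is good, $\delta_0\le\sigma^{-1/2}$, and all maxima in $\Gamma_0$ are at most $\sigma(\log n)^{3/\alpha}$. Their ratios are then at most $L=(\log n)^{5/\alpha}$. Put $T=2k_0^2L$.

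By the density bound for $\log M$, with high probability no ratio $aM(v)/(bM(w))$ lies in $[1-\sigma^{-1/2},1]$, for distinct $v,w\in\Gamma_0$ and integers $1\le a,b\le T$. Up to time $T$, while the play stays in $\Gamma_0$, Lemma 2.2 therefore leaves no choice. Each player best responds to the opposing strategy of largest load.

Call round $1$ stage $0$. In stage $s\ge1$ the profile is $\{v_s,v'_s\}$. Let $y$ and $y'$ be the loads of $v_{s-1}$ and $v'_{s-1}$ when this stage begins. The strategies $v_s$ and $v'_s$ need
$$n_s=\lfloor y'/M(v_s)\rfloor+1,\qquad n'_s=\lfloor y/M(v'_s)\rfloor+1$$
rounds, respectively, to acquire the largest load of their owners. If $n_s=n'_s$, stage $s+1$ follows. If $n_s<n'_s$, the play locks on $(v_k)$ at step $s$. If $n'_s<n_s$, it locks on $(v'_k)$.

Each stage raises a player's largest load by at most $\max_{v\in\Gamma_0}M(v)$. So stage $s$ lasts at most $sL+1$ rounds, and the stages before $k_0$ fit within time $T$.

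The numbers $n_s,n'_s$ are defined recursively from independent maxima. Given the earlier maxima and $M(v'_s)$, the equality $n_s=n'_s$ restricts $M(v_s)$ in one of two ways. If $n'_s\ge2$, it confines $M(v_s)$ to an interval $(x,2x]$. If $n'_s=1$, it requires $M(v_s)>y'\ge M(v'_{s-1})$.

By (1.1), equality therefore has conditional probability at most $1-c$ whenever $M(v'_{s-1})>\sigma$, an event of probability at least $c$. So each pair of stages ends the race with conditional probability at least $c^2$. Since $k_0\to\infty$, the lemma follows. ∎

### 3.3 Trapping on the cycle

**Theorem 3.4.** *Consider an $n\times n$ independent, symmetric or antisymmetric game with tail index $\alpha$. Fix a first-round profile $(r_i,c_j)$ with $i\ne j$, and fix $0<\varepsilon<1/(2\alpha)$. Let*
$$N=\infty\quad\text{if }\alpha<2,\qquad N=\lfloor n^{1/\alpha-\varepsilon}\rfloor\quad\text{if }\alpha\ge2.$$
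*With high probability, every approximate fictitious play satisfies the following.*

1. *It tracks for $N$ steps, with $t_{k_0}\le n^\varepsilon$ and $t_k\ge e^{k/3}$ for $h\le k\le N$.*
2. *Its regret satisfies $R_t\ge n^{1/(2\alpha)-\varepsilon}$ for all $n^\varepsilon\le t\le t_N$.*
3. *If $\alpha<2$, the strategies played infinitely often are exactly those of a best-response cycle of length $\Theta_{\mathbb P}(\sqrt n)$. No limit point of the empirical frequencies is a Nash equilibrium, and $\limsup_{t\to\infty}R_t\ge n^{1/\alpha-\varepsilon}$.*
4. *If $\alpha<2$ and the play is exact fictitious play, the limit set of the empirical frequencies is a closed polygon with one side for each arc of this cycle.*

*Proof.* Condition on $\mathcal D$ as in Lemma 3.1.

If $\alpha<2$, choose $\beta\le1$ with $\alpha/2<\beta<\alpha$. The two infinite paths have only $\tilde O(\sqrt n)$ distinct windows. By Lemma 3.2, the probability that one of them is not good is at most $\tilde O(n^{1/2-\beta/\alpha})+o(1)=o(1)$.

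If $\alpha\ge2$, choose $\beta=1$. The windows up to step $N+2$ are then all good, except with probability $\tilde O(N/\sigma)+o(1)=o(1)$.

By Lemma 3.3, Proposition 2.3 now applies to every approximate fictitious play. With high probability $\kappa_j=\tilde O(1)$ for $j\le k_0$, so (2.1) gives $t_{k_0}\le(\log n)^{O(k_0)}\le n^\varepsilon$. The lower bound on $t_k$ follows from (2.2), since $\log3>1$. This proves part 1.

Three consecutive maxima are independent. By (1.1), for every $0<\beta'<\alpha$,
$$\mathbb E\big[(\kappa_{k-2}\kappa_{k-1}\kappa_k)^{\beta'}\mathbf 1_{\mathcal E}\mid\mathcal D\big]=\tilde O(1).$$
Take $\beta'$ close to $\alpha$ and apply a union bound over the $\tilde O(\sqrt n)$ distinct triples. With high probability all these products are at most $n^{1/(2\alpha)+\varepsilon/2}$. Then (2.3) gives part 2.

Let $\alpha<2$. On each of the two terminal cycles, choose one consecutive triple using only $\mathcal D$. With high probability its product is at most $n^{\varepsilon/2}$. The play returns to the triple on its cycle in every lap, so (2.3) gives the bound on the limit superior. The rest of part 3 follows from parts 1 and 2 and Lemma 3.1. Part 4 is Proposition 2.4. ∎

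In the *Hedge* algorithm [5] with sampled actions, each player starts with an independent uniform strategy. In round $t+1$ the player chooses $w$ with probability proportional to $\exp(\lambda_tS_t(w))$.

**Corollary 3.5.** *In the games of Theorem 3.4, suppose that both players use Hedge with sampled actions and rates $\lambda_t\ge t^{-1/2}$. Then parts 1–3 of the theorem hold with high probability.*

*Proof.* The first profile is independent of the game and is off-diagonal with probability $1-1/n$. The probability that either player ever violates Definition 1.2 is at most $2n\sum_{t\ge1}e^{-h\sqrt t}=o(1)$. ∎

## 4. Random games with finite variance

The converse needs no regularity of the tail. In particular, it covers Gaussian and uniform payoffs.

**Theorem 4.1.** *Consider an independent game in which $\xi$ is continuous and has finite variance. Let $\mathbb P(\xi>q_n)=1/n$. If $N/(|q_n|+\log^2n)\to\infty$, then with high probability exact fictitious play from a fixed pure profile does not track for $N$ steps. This applies to some $N=o(\sqrt n)$.*

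*Proof.* Adding a constant to the payoffs does not change the play, so assume $\mathbb E\xi=0$. Finite variance gives $q_n=o(\sqrt n)$, so we may decrease $N$ and assume $N=o(\sqrt n)$. Choose $b$ with $\mathbb P(\xi>b)=2/n$. Then $c\le b<q_n$. It suffices to rule out tracking along one of the two paths, say $(v_k)$.

**Step 1: exposure.** We process $v'_0,\dots,v'_{k_0}$ and then $v_0,\dots,v_N$. Initially the two starting strategies are *named*. To process $v$, reveal the positions and values of the two largest entries of $g(\cdot,v)$, and name both positions. Then reveal the payoffs of all named strategies against all processed ones.

The exposure is *regular* as long as no strategy is named twice and every second maximum exceeds a fixed median of $\xi$. It remains regular with probability $1-O(N^2/n)-o(1)$.

The unrevealed entries of processed vectors are independent, each conditioned to lie below the second maximum of its vector. While the exposure is regular, they have bounded second moments. Also, for a constant $c_0>0$, the difference of two such entries from one vector is symmetric and has absolute value at least $c_0$ with probability at least $1/8$.

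Let $X_v$ be independent differences of this kind, and let $W\ne0$ be fixed. With probability at least $1/16$, we have $\sum_vW(v)^2X_v^2\ge c_0^2\|W\|_2^2/16$. The Paley–Zygmund inequality for the random signs then gives a constant $c_1>0$ with
$$\mathbb P\Big(\sum_vW(v)X_v\ge c_1\|W\|_2\Big)\ge c_1.\tag{4.1}$$

Let $k_0+3\le k\le N$. Just before processing $v_k$, run fictitious play restricted to the processed strategies and $v_k$, and stop when $v_k$ is first chosen. Let $W$ count the earlier plays of the owner of $v_k$. If $v_k$ is never chosen, let $W$ count only that player's first play.

The vector $W$ depends only on revealed payoffs, and $\|W\|_2\ge1$. If the exposure is regular and the true play tracks $(v_k)$ for $N$ steps, then $W$ is that player's true count vector at time $t_{k-1}$.

**Step 2: an obstruction.** Let $w$ be the second-best response to $v_k$. Let $U$ be the set of strategies of the owner of $v_k$ that are processed before $v_k$. Fix a large constant $C_1\ge1$ and a constant $0<c_2<c_1/(3C_1)$. Partition $(b,q_n]$ into
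$$J=O(q_n+\sqrt N\log n)$$
intervals $(x,x']$ with $x'-x\le c_2x/(x+\sqrt N)$. Let $F_k$ be the event that:

1. $\|g(v_{k-1},\cdot)|_U\|_2\le b+C_1\sqrt N$;
2. the two largest entries of $g(\cdot,v_k)$ lie in one interval of the partition, and $g(v_{k-1},v_k)\le0$;
3. $\|g(v_{k+1},\cdot)|_U\|_2\le C_1\sqrt N$, and $\sum_{v\in U}W(v)\big(g(w,v)-g(v_{k+1},v)\big)\ge c_1\|W\|_2$.

Suppose that the exposure is regular, the play tracks, and $F_k$ holds. By the Cauchy–Schwarz inequality, at time $t_{k-1}$ the strategy $v_{k-1}$ leads $v_{k+1}$ by at most $(b+2C_1\sqrt N)\|W\|_2$. This lead falls by at least $M_k=M(v_k)>b$ in each round of phase $k-1$. Hence
$$\tau_{k-1}\le3C_1\|W\|_2\,\frac{M_k+\sqrt N}{M_k}.$$
During the phase, $v_{k+1}$ gains at most $c_2M_k/(M_k+\sqrt N)$ per round on $w$. Its total gain is less than $c_1\|W\|_2$. By condition 3, $w$ still has the higher score at time $t_k$. This contradicts the choice of $v_{k+1}$ in round $t_k+1$.

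**Step 3: some obstruction occurs.** We bound the probabilities of the three conditions in turn, counting a loss of regularity as a success.

Condition 1 is decided when $v_{k-2}$ is processed. It has conditional probability at least $c$, because $\mathbb P(0\le M(v_{k-2})\le b)\to e^{-2}$ and Markov's inequality controls the other coordinates.

The vector $g(\cdot,v_k)$ is fresh. With probability at least $c$, exactly two of its entries exceed $b$, both lie in $(b,q_n]$, and $g(v_{k-1},v_k)\le0$. Given this, those two entries are independent and identically distributed. By the Cauchy–Schwarz inequality, they fall in the same interval with probability at least $1/J$.

Given these outcomes, condition 3 has probability at least $c_1/2$ for large $C_1$, by (4.1) and Markov's inequality.

We use disjoint blocks of three steps. The probability that the exposure stays regular and no $F_k$ occurs is at most $(1-c/J)^{N/4}$. This tends to zero because $N/J\to\infty$. ∎

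## 5. Concluding remarks

The cycles of [10] do not depend on the payoff distribution, but their relevance to learning does. For tail index below $2$, one of them is the permanent destination of fictitious play and of Hedge. For independent payoffs of finite variance, fictitious play stops following the best-response path before it closes.

Our results leave the following questions open.

1. *Convergence for lighter tails.* Theorem 4.1 does not say that fictitious play converges. For $\alpha>2$ we expect a limit cycle that occasionally uses second-best responses, but we prove large regret only up to round $\exp(n^{1/\alpha-o(1)})$.
2. *The critical index.* At $\alpha=2$, does the probability of tracking forever have a limit strictly between $0$ and $1$, for example for Pareto payoffs?
3. *Correlated payoffs.* Trapping must end somewhere between independent and zero-sum games. How much negative dependence between the extreme payoffs is needed to stop it?
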